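\documentclass[11pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\EFone}{\mathrm{EF}1}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bf}{\mathrm{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}

\title{\bfseries Fair Chore Division under Monotone Costs:\\ Median Shares up to One Chore}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of indivisible chores among agents with monotone costs and no restriction on complementarities. Minimax share allocations exist for supermodular costs with binary marginals, but the guarantee collapses once a marginal of two is permitted. We establish a share guarantee for \emph{all} monotone costs. An agent's \emph{median share} is her median cost when each chore is assigned independently at random, with probabilities equal to the agents' entitlements. We prove that, for any number of agents and any entitlements, there is an allocation in which every agent is within her median share after removing at most one chore. Both parameters are optimal: the removal cannot be avoided, and no quantile below the median can be guaranteed after removing any constant number of chores.

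The guarantee follows from an exact extremal theorem. Among down-closed families of acceptable bundles with given probabilities, those defined by cardinality limits jointly cover the fewest chores, provided that the limits leave at least one chore per agent uncovered. For equal entitlements and each fixed $\varepsilon>0$, we also give a randomized polynomial-time algorithm, in the value-oracle model, that attains the $(1/2+\varepsilon)$-quantile up to one chore.
\end{abstract}

\section{Introduction}

A share guarantee promises an agent a bound on her cost that depends only on her own preferences and her entitlement. Such promises are difficult to keep when chores are complements, since a grouping that is cheap for one agent may be expensive for all the others.

Barman, Narayan, and Verma~\cite{BNV} identified a class of complementarities in which this difficulty disappears. For supermodular costs with binary marginals, they showed that every agent can receive her minimax share ($\MMS$). Their method is to find a large partial allocation that everyone accepts, and then to spread the remaining chores. The partial allocation comes from matroid union, and the result is tied to this structure. With marginals in $\{0,1,2\}$, a constant fraction of the chores may have to be discarded before the minimax shares can be approximated within any factor (Proposition~\ref{prop:mms}). This leaves a basic question: \emph{what can an agent be promised when chores complement each other in arbitrary ways?}

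We answer it using the benchmark of drawing lots. Babichenko, Feldman, Holzman, and Narayan~\cite{BFHN} introduced \emph{quantile shares}, which compare an agent's bundle with the one she would receive in a random allocation. Their positive results concern goods. For chores, they showed that feasibility of a constant quantile fails. We show that the standard relaxation of removing one chore restores feasibility for all monotone costs, and we determine the best possible quantile.

\subsection{Our Results}

Let there be $m$ chores and $n$ agents with positive entitlements $p_1,\ldots,p_n$ that sum to one. Let $X_i$ be a random bundle that contains each chore independently with probability $p_i$.

Our main result (Theorem~\ref{thm:median}) is that, for all monotone costs $c_1,\ldots,c_n$, there is a complete allocation in which every agent $i$, after removing at most one chore, has cost at most the median of $c_i(X_i)$. No parameter of this guarantee deteriorates with $n$, $m$, or the degree of complementarity. Neither the median nor the single chore can be improved, even for identical binary supermodular costs (Theorem~\ref{thm:tight}). The benchmark differs from $\MMS$, so the result does not subsume the exact guarantee of~\cite{BNV} within their class.

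The technical core is a replacement for matroid union that applies to arbitrary down-closed families (Theorem~\ref{thm:cover} and Corollary~\ref{cor:balls}). Suppose that each agent $i$ accepts $X_i$ with probability at least $\Pr[|X_i|\le k_i]$, where the $k_i$ are nonnegative integers with $\sum_i k_i\le m-n$. Then $\sum_i k_i$ chores can be assigned acceptably. This is exactly the number that can be assigned when agent $i$ accepts just the bundles of size at most $k_i$.

For equal entitlements, the guarantee is algorithmic up to an arbitrarily small loss in the quantile. For each fixed $\varepsilon>0$, a randomized polynomial-time algorithm attains the $(1/2+\varepsilon)$-quantile up to one chore, using only value queries (Theorem~\ref{thm:algo}). The degree of the polynomial depends on $\varepsilon$.

\subsection{Additional Related Work}

\noindent\textbf{\textit{Chores with non-additive costs.}}
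Allocations that are envy-free up to one chore ($\EFone$) exist for all monotone costs~\cite{BSV}, but they can be far more expensive than the median share (Section~\ref{sec:limits}). For $\MMS$, Li, Wang, and Zhou~\cite{LWZ} rule out constant-factor approximations under submodular costs. Barman, Rammohan, and Sethia~\cite{BRS} attain exact $\MMS$ under monotone costs by leaving at most $m/e$ chores unassigned. With medians as the benchmark, we leave at most $n$. \\

\noindent\textbf{\textit{Quantile shares.}}
For goods with monotone valuations, Babichenko et al.~\cite{BFHN} derive the feasibility of a constant quantile from a rainbow version of the Erd\H{o}s Matching Conjecture. Jain, Mizgerd, and Ravichandran~\cite{JMR} sharpen the conditional constant. They also obtain an unconditional result when the random bundle is thinned by a constant factor. Our result for chores assumes no conjecture and leaves the random bundle unchanged. \\

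\noindent\textbf{\textit{Extremal set theory.}}
For two agents, Corollary~\ref{cor:balls} follows from the isoperimetric inequality of Bollob\'as and Leader~\cite{BL} for down-closed families, a biased analogue of Harper's theorem~\cite{Harper}. For identical families and equal entitlements, complementation leads to the study of multiply intersecting families. Conjectures of Erd\H{o}s and Frankl and of Tokushige on such families are addressed in recent preprints~\cite{Unified,MaxSize,ErdosFrankl}, and we claim no priority for this single-family case. Fair division requires a different family for each agent. For different families, Chang, Liu, and Liu~\cite{CLL} prove sharp bounds under a condition which, in our terms, says that at least one chore is always left over. \\

\noindent\textbf{\textit{Techniques.}}
Theorem~\ref{thm:cover} is modeled on the Ehrhard--Borell inequality~\cite{Ehrhard,Borell}, with cardinality limits in place of Gaussian half-spaces. Our argument was guided by van Handel's game-theoretic proof of that inequality~\cite{vH}, by Bobkov's two-point induction~\cite{Bobkov}, and by the method of conditional expectations~\cite{ES}. We interpolate the binomial distribution by the incomplete beta function (see, e.g.,~\cite{Ilienko}), in the spirit of Lov\'asz's form of the Kruskal--Katona theorem~\cite{Lovasz}. \\

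\noindent{\bf Organization of This Paper.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:cover} proves the extremal theorem, with one analytic lemma deferred to Appendix~\ref{app:analytic}. Section~\ref{sec:fair} derives the median guarantee and the algorithm. Section~\ref{sec:limits} contains the negative results.

\section{Notations and Preliminaries}\label{sec:prelim}

The chores are $[m]$ and the agents are $[n]$, with $n\ge2$. Agent $i$ has an entitlement $p_i>0$, her intended fraction of the burden, and $\sum_i p_i=1$. A \emph{partial allocation} is a tuple of $n$ disjoint bundles. It is \emph{complete} if the bundles cover $[m]$. We abbreviate $S\cup\{e\}$ and $S\setminus\{e\}$ as $S+e$ and $S-e$. \\

\noindent{\bf Cost functions.}
Each cost $c_i:2^{[m]}\to\mathbb{R}_{\ge0}$ is \emph{monotone}: $c_i(S)\le c_i(T)$ whenever $S\subseteq T$. It is \emph{supermodular} if each marginal $c_i(S+e)-c_i(S)$ is nondecreasing in $S\subseteq[m]-e$. A value query returns $c_i(S)$ for given $i$ and $S$. A complete allocation is \emph{Pareto efficient} if no complete allocation lowers some agent's cost without raising another's. \\

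\noindent{\bf Fairness.}
For $\alpha\in(0,1]$, the \emph{$\alpha$-quantile share} of agent $i$ is
\[
Q_i(\alpha)\coloneqq\min\{z:\Pr[c_i(X_i)\le z]\ge\alpha\},
\]
where $X_i$ contains each chore independently with probability $p_i$. Her \emph{median share} is $Q_i(1/2)$. Since these are quantiles of costs, a smaller $\alpha$ is more demanding.

\begin{definition}
A complete allocation $(A_1,\ldots,A_n)$ is \emph{$\alpha$-quantile fair up to $k$ chores} if every agent $i$ has a set $T_i\subseteq A_i$ with $|T_i|\le k$ and $c_i(A_i\setminus T_i)\le Q_i(\alpha)$.
\end{definition}

\noindent{\bf Down-closed families.}
For $p\in(0,1)$ we always write $q=1-p$. Let $\D$ be a family of subsets of a $t$-element set $U$, and put $\mu_p(\D)\coloneqq\sum_{S\in\D}p^{|S|}q^{t-|S|}$. For $e\in U$, define two families on $U-e$:
\[
\D^{e,0}\coloneqq\{S\subseteq U-e: S\in\D\},\qquad \D^{e,1}\coloneqq\{S\subseteq U-e:S+e\in\D\}.
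\]
If $\D$ is \emph{down-closed}, that is, closed under taking subsets, then so are these families, and
\begin{equation}\label{eq:split}
\mu_p(\D)=q\,\mu_p(\D^{e,0})+p\,\mu_p(\D^{e,1}),\qquad \mu_p(\D^{e,1})\le\mu_p(\D)\le\mu_p(\D^{e,0}).
\end{equation}

\noindent{\bf Interpolating the binomial distribution.}
Let $\Bf$ be the beta function. For an integer $t\ge1$ and a real $a\in(0,t)$, define
\[
G^p_t(a)\coloneqq\frac{1}{\Bf(a,t-a)}\int_p^1u^{a-1}(1-u)^{t-a-1}\,du,
\]
and set $G^p_t(0)=0$ and $G^p_t(t)=1$. We omit $p$ when it is clear. The function $G_t$ is continuous and strictly increasing on $[0,t]$. We use the following standard identities for the incomplete beta function~\cite[Section 8.17]{DLMF}. For integers $0\le k\le t+1$,
\begin{equation}\label{eq:binomial}
G_{t+1}(k)=\Pr[\Bin(t,p)\le k-1].
\end{equation}
For real $a\in[1,t)$ and $b=t-a$,
\begin{align}
G_t(a)-G_t(a-1)&=\frac{p^{a-1}q^b}{b\,\Bf(a,b)},\label{eq:increment}\\
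G_{t+1}(a)&=q\,G_t(a)+p\,G_t(a-1).\label{eq:pascal}
\end{align}
A nonempty down-closed family $\D$ on $t$ chores contains $\emptyset$. Hence it satisfies
\begin{equation}\label{eq:nonempty}
\mu_p(\D)\ge q^t=G_{t+1}(1).
\end{equation}

\section{Large Acceptable Partial Allocations}\label{sec:cover}

In this section, each agent $i$ has a down-closed family $\D_i$ of acceptable bundles, and we assign chores one at a time. Suppose that $t$ chores remain. We call $a_i$ a \emph{capacity} for agent $i$ if $\mu_{p_i}(\D_i)\ge G^{p_i}_{t+1}(a_i)$. By~\eqref{eq:binomial}, an agent who accepts any $k$ chores has capacity $k+1$.

We show that a chore can be assigned at a loss of at most one unit of total capacity. The loss is divided according to a parameter $\theta\in[0,1]$: the recipient loses $\theta$, and all agents together lose at most a further $1-\theta$. Lemma~\ref{lem:twopoint} determines each agent's part of this further loss, and Lemma~\ref{lem:holder} bounds the sum of the parts. Lemma~\ref{lem:cheap} finds a chore for which $\theta\le1$ suffices.

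We need the following properties of $G_t$, which are proved in Appendix~\ref{app:analytic}.

\begin{lemma}\label{lem:analytic}
Let $t\ge2$. On $(0,t)$, the function $G_t$ has a continuous, positive, log-concave derivative $g_t$. Moreover, for $a\in[1,t)$ and $\rho=\frac{qa}{p(t-a)}$,
\[
g_t(a)\int_0^1\rho^u\,du\ \ge\ G_t(a)-G_t(a-1)\qquad\text{and}\qquad g_t(a)\ge\frac{p^aq^t}{\Gamma(a+1)}.
\]
\end{lemma}

For $a\in[1,t)$, write $x=a/t$ and let $\rho$ be as above. For $\theta\in[0,1]$, define
\begin{equation}\label{eq:sT}
s(\theta)\coloneqq\frac{p\rho^\theta}{q+p\rho^\theta}=\frac{p^{1-\theta}x^\theta}{p^{1-\theta}x^\theta+q^{1-\theta}(1-x)^\theta},\qquad
T(\theta)\coloneqq a-\int_\theta^1s(\tau)\,d\tau.
\end{equation}
Since $0<s<1$, we have
\begin{equation}\label{eq:range}
a-1\le T(\theta)-\theta\le T(\theta)\le a,
\end{equation}
and the first inequality is strict when $\theta<1$.

\begin{lemma}\label{lem:twopoint}
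For all $a\in[1,t)$ and $\theta\in[0,1]$,
\[
q\,G_t(T(\theta))+p\,G_t(T(\theta)-\theta)\le G_{t+1}(a).
\]
\end{lemma}
\begin{proof}
We compare $g_t$ with an exponential function. On $[a-1,a]$, let $\widehat g(y)=C\rho^{a-y}$, where $C>0$ is chosen so that $\widehat g$ and $g_t$ have the same integral over this interval. Lemma~\ref{lem:analytic} gives $g_t(a)\ge C=\widehat g(a)$. The ratio $g_t/\widehat g$ is log-concave, so the set on which it is at least one is an interval ending at $a$. Thus $g_t-\widehat g$ is negative before that interval, nonnegative on it, and has integral zero. It follows that
\[
G_t(y)\le\widehat G(y)\coloneqq G_t(a-1)+\int_{a-1}^y\widehat g(u)\,du\qquad\text{for all }y\in[a-1,a],
\]
with equality at both endpoints.

By~\eqref{eq:range}, the left side of the claimed inequality is at most $q\,\widehat G(T(\theta))+p\,\widehat G(T(\theta)-\theta)$. Since $T'=s$, the derivative of this expression in $\theta$ is
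\[
\widehat g(T(\theta))\Big(q\,s(\theta)-p\rho^\theta\big(1-s(\theta)\big)\Big)=0.
\]
Hence the expression equals its value at $\theta=1$, which is $qG_t(a)+pG_t(a-1)=G_{t+1}(a)$ by~\eqref{eq:pascal}.
\end{proof}

Given $a_1,\ldots,a_n\in[1,t)$, let $s_i$ and $T_i$ denote the functions in~\eqref{eq:sT} for the parameters $p_i$ and $a_i$.

\begin{lemma}\label{lem:holder}
If $\sum_ia_i\le t$, then $\sum_iT_i(\theta)\ge\sum_ia_i-(1-\theta)$ for all $\theta\in[0,1]$.
\end{lemma}
\begin{proof}
Fix $\tau\in(0,1)$, and put $x_i=a_i/t$ and $u_i=p_i^{1-\tau}x_i^\tau$. By H\"older's inequality,
\[
\sum_{j\ne i}u_j\le\Big(\sum_{j\ne i}p_j\Big)^{1-\tau}\Big(\sum_{j\ne i}x_j\Big)^\tau\le(1-p_i)^{1-\tau}(1-x_i)^\tau.
\]
Therefore $s_i(\tau)\le u_i/\sum_ju_j$, and so $\sum_is_i(\tau)\le1$. Integrating over $[\theta,1]$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:cheap}
Let $\D$ be a family on a $t$-element set $U$, and let $a\in[1,t)$. If $\mu_p(\D)\ge G_{t+1}(a)$, then some $e\in U$ satisfies $\mu_p(\D^{e,1})\ge G_t(a-1)$.
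\end{lemma}
\begin{proof}
Let $X\subseteq U$ have distribution $\mu_p$, and let $k=\lfloor a\rfloor$. For $y\in[k,k+1]$, define
\[
w(y)\coloneqq pt\,G_t(y-1)-k\,G_{t+1}(y).
\]
At each of the two endpoints, \eqref{eq:binomial} gives
\[
w(y)=\E\big[(|X|-k)\mathbf 1_{\{|X|\le y-1\}}\big]=\E\big[\min\{|X|-k,0\}\big].
\]
Between the endpoints, \eqref{eq:pascal} gives $w'(y)=p(t-k)g_t(y-1)-kq\,g_t(y)$. By log-concavity, $g_t(y-1)/g_t(y)$ is nondecreasing, so $w'$ can change sign only from negative to positive. Thus $w(a)$ is at most the common value at the endpoints. Consequently,
\begin{align*}
p\sum_{e\in U}\mu_p(\D^{e,1})&=\E\big[|X|\mathbf 1_{\{X\in\D\}}\big]\\
&\ge k\,\mu_p(\D)+\E\big[\min\{|X|-k,0\}\big]\\
&\ge k\,G_{t+1}(a)+w(a)=pt\,G_t(a-1).
\end{align*}
Averaging over $e$ completes the proof.
\end{proof}

We now combine these lemmas to assign one chore.

\begin{lemma}\label{lem:step}
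Let $\D_1,\ldots,\D_n$ be down-closed families on a $t$-element set $U$. Suppose that $a_1,\ldots,a_n\ge1$ satisfy $n<\sum_ia_i\le t$ and $\mu_{p_i}(\D_i)\ge G^{p_i}_{t+1}(a_i)$ for all $i$. Then there are a chore $e\in U$, an agent $j$, and numbers $a_i'\in[1,a_i]$ such that
\[
\sum_ia_i'\ge\sum_ia_i-1\qquad\text{and}\qquad\mu_{p_i}(\D_i')\ge G_t^{p_i}(a_i')\quad\text{for all }i,
\]
where $\D_j'=\D_j^{e,1}$ and $\D_i'=\D_i^{e,0}$ for $i\ne j$.
\end{lemma}
\begin{proof}
Since $n\ge2$, every $a_i$ is less than $t$. Choose an agent $\ell$ with $a_\ell>1$, and let $e$ be the chore that Lemma~\ref{lem:cheap} provides for $\D_\ell$. Write $F_i=\mu_{p_i}(\D_i)$, $F_i^0=\mu_{p_i}(\D_i^{e,0})$, and $F_i^1=\mu_{p_i}(\D_i^{e,1})$.

Let $\theta$ be the least number in $[0,1]$ for which some agent $j$ satisfies
\begin{equation}\label{eq:winner}
F_j^1\ge G_t^{p_j}(T_j(\theta)-\theta).
\end{equation}
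It exists because the condition is closed in $\theta$ and agent $\ell$ satisfies it at $1$. Fix such an agent $j$, taking $j=\ell$ if $\theta=1$.

We claim that
\begin{equation}\label{eq:others}
F_i^0\ge G_t^{p_i}(T_i(\theta))\qquad\text{for every agent }i.
\end{equation}
If $\theta=0$, then \eqref{eq:split} and Lemma~\ref{lem:twopoint} give $F_i^0\ge F_i\ge G_t^{p_i}(T_i(0))$. If $\theta>0$, then minimality and continuity imply $F_i^1\le G_t^{p_i}(T_i(\theta)-\theta)$. Hence, by Lemma~\ref{lem:twopoint},
\[
(1-p_i)F_i^0=F_i-p_iF_i^1\ge G_{t+1}^{p_i}(a_i)-p_iG_t^{p_i}(T_i(\theta)-\theta)\ge(1-p_i)G_t^{p_i}(T_i(\theta)).
\]
This proves~\eqref{eq:others}.

Next, all the families $\D_i'$ are nonempty. For $i\ne j$, we have $\emptyset\in\D_i'$. For agent $j$, it suffices by~\eqref{eq:winner} to show that $T_j(\theta)-\theta>0$. This follows from~\eqref{eq:range} if $\theta<1$, and from $a_\ell>1$ if $\theta=1$.

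Set $a_j'=\max\{1,T_j(\theta)-\theta\}$, and $a_i'=\max\{1,T_i(\theta)\}$ for $i\ne j$. These numbers lie in the required intervals. The bounds on $\mu_{p_i}(\D_i')$ follow from \eqref{eq:nonempty}, \eqref{eq:winner}, and~\eqref{eq:others}. Finally, Lemma~\ref{lem:holder} gives
\[
\sum_ia_i'\ge\sum_iT_i(\theta)-\theta\ge\sum_ia_i-1.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:cover}
Let $p_1,\ldots,p_n>0$ sum to one, and let $\D_1,\ldots,\D_n$ be down-closed families on $[m]$. Suppose that the real numbers $a_1,\ldots,a_n\ge1$ satisfy $\sum_ia_i\le m$ and $\mu_{p_i}(\D_i)\ge G^{p_i}_{m+1}(a_i)$ for all $i$. Then there are disjoint bundles $B_i\in\D_i$ with
\[
\sum_i|B_i|\ge\sum_ia_i-n.
\]
\end{theorem}
\begin{proof}
We use induction on $m\ge n$. If $\sum_ia_i=n$, as must be the case when $m=n$, then empty bundles suffice. Otherwise, apply Lemma~\ref{lem:step}. Decrease the numbers $a_i'$, keeping each at least one, until their sum is $\max\{n,\sum_ia_i-1\}$. This sum is at most $m-1$. By induction, there are disjoint bundles $B_i'\in\D_i'$ of total size at least $\sum_ia_i-1-n$. Adding $e$ to $B_j'$ yields the required bundles.
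\end{proof}

Taking $a_i=k_i+1$ gives the following form of the theorem. Its conclusion is exact for the families $\D_i=\{S:|S|\le k_i\}$.

\begin{corollary}\label{cor:balls}
Let $p_1,\ldots,p_n>0$ sum to one, and let $k_1,\ldots,k_n\ge0$ be integers with $\sum_ik_i\le m-n$. If down-closed families $\D_i$ on $[m]$ satisfy $\mu_{p_i}(\D_i)\ge\Pr[\Bin(m,p_i)\le k_i]$ for all $i$, then there are disjoint bundles $B_i\in\D_i$ that cover at least $\sum_ik_i$ chores.
\end{corollary}

\section{Fair Chore Allocation under Monotone Costs}\label{sec:fair}

As in~\cite{BNV}, we first construct an acceptable partial allocation and then complete it. Here at most $n$ chores remain, so the completion adds at most one chore to each bundle.

\subsection{The Median Share up to One Chore}

The next lemma shows that an acceptance probability of one half yields a proportional capacity.

\begin{lemma}\label{lem:half}
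If $\D$ is a down-closed family on $[m]$ with $\mu_p(\D)\ge1/2$, then $\mu_p(\D)\ge G_{m+1}(\max\{1,pm\})$.
\end{lemma}
\begin{proof}
By~\eqref{eq:nonempty}, we may assume that $pm>1$. For $t>m$, apply Lemma~\ref{lem:twopoint} with $a=pt$ and $\theta=0$. In this case $\rho=1$ and $s\equiv p$, so the lemma states that $G_t(p(t-1))\le G_{t+1}(pt)$. Chaining these inequalities, we obtain
\[
G_{m+1}(pm)\le G_{t+1}(pt)\le G_{t+1}(\lceil pt\rceil)=\Pr[\Bin(t,p)<pt]
\]
for all $t>m$. By the central limit theorem, the right side tends to $1/2$ as $t\to\infty$.
\end{proof}

\begin{theorem}\label{thm:median}
For all monotone costs and all positive entitlements, there is a complete allocation that is $\frac12$-quantile fair up to one chore.
\end{theorem}
\begin{proof}
If $m\le n$, give each agent at most one chore. This suffices because $c_i(\emptyset)\le Q_i(1/2)$.

Suppose that $m>n$, and let $\D_i=\{S:c_i(S)\le Q_i(1/2)\}$. This family is down-closed and $\mu_{p_i}(\D_i)\ge1/2$. By Lemma~\ref{lem:half}, $\max\{1,p_im\}$ is a capacity for agent $i$. These capacities sum to at least $m$, so we can decrease them to numbers $a_i\ge1$ that sum to exactly $m$. Theorem~\ref{thm:cover} provides disjoint bundles $B_i\in\D_i$ that cover at least $m-n$ chores. Give the remaining chores to distinct agents. Each agent $i$ can return to $B_i$ by removing at most one chore.
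\end{proof}

The additive form of the guarantee is compatible with efficiency.

\begin{corollary}
For monotone costs, let $\Delta_i$ be the largest marginal of $c_i$. Then some Pareto efficient allocation satisfies $c_i(A_i)\le Q_i(1/2)+\Delta_i$ for all $i$. In particular, for costs with binary marginals, supermodular or not, each agent exceeds her median share by at most one.
\end{corollary}
\begin{proof}
The allocation in Theorem~\ref{thm:median} satisfies these bounds, and Pareto improvements preserve them.
\end{proof}

\subsection{Computation in the Value-Oracle Model}

In this subsection the entitlements are equal, $p=1/n$, and $\varepsilon\in(0,1/2)$ is fixed. The proof above compares probabilities that may be exponentially small, so it cannot be implemented directly by sampling. This obstacle disappears when only $O(n)$ chores remain. We therefore first reduce the number of chores, using a potential that is less sensitive to estimation errors. \\

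\noindent{\bf Constants.}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $L\ge2$, define
\[
h(y)\coloneqq\begin{cases}\varphi(y)&\text{if }y\ge-L,\\ \varphi(L)L^2/y^2&\text{if }y<-L,\end{cases}
\qquad Z\coloneqq\int_{-\infty}^Lh(u)\,du,\qquad H(y)\coloneqq\frac1Z\int_{-\infty}^yh(u)\,du.
\]
Then $H(L)=1$, and $H(0)\to1/2$ as $L\to\infty$. Fix $L\ge2$ and $\gamma\in(0,1)$ with $H(2\gamma)\le1/2+\varepsilon/3$. The function $h$ is continuous, and $-h'(y)/h(y)\ge y$ for $y\ne-L$. Hence
\begin{equation}\label{eq:ratio}
h(y-\tau)/h(y)\ge\exp\big(\tau(y-\tau/2)\big)\qquad\text{for all }y\in\mathbb R\text{ and }\tau\ge0.
\end{equation}

We also have $H>\Phi$ on $(-\infty,L]$. To see this, put $\nu=L\varphi(L)-\Phi(-L)>0$, so that $Z=\Phi(L)+\nu<2$. On $[-L,L]$, we have $H(y)=(\Phi(y)+\nu)/Z>\Phi(y)$. For $y<-L$, we have
\[
H(y)=\frac{\varphi(L)L^2}{Z|y|}>\frac{\varphi(y)}{|y|}>\Phi(y).
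\]
It follows that there is a constant $\sigma_0$ such that every binomial variable $W$ with standard deviation $\sigma\ge\sigma_0$ satisfies
\begin{equation}\label{eq:clt}
\Pr[W<\E W+\sigma y]\le H(y)\qquad\text{for all }y\le L.
\end{equation}
Indeed, for $y$ below a sufficiently negative constant, Chebyshev's bound $1/y^2$ is at most $H(y)$. On the remaining compact interval, $H-\Phi$ has a positive minimum and the Berry--Esseen theorem applies.

Finally, fix an integer $\Lambda\ge\max\{L^2,2\sigma_0^2\}$ with $1/\sqrt{2\Lambda}\le\gamma\varphi(L)/Z$. All these constants depend only on $\varepsilon$. \\

\noindent{\bf States and potentials.}
The algorithm fixes cost thresholds $\kappa_i$ and maintains a partial allocation with $c_i(B_i)\le\kappa_i$ for all $i$. Let $U$ be the set of unassigned chores, and put
\[
t=|U|,\qquad\D_i=\{S\subseteq U:c_i(B_i\cup S)\le\kappa_i\},\qquad F_i=\mu_p(\D_i).
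\]
A \emph{legal move} gives a chore $e\in U$ to an agent $j$ with $c_j(B_j+e)\le\kappa_j$. We use two potentials:
\[
\Psi_1\coloneqq\sum_i\max\{-nL,H^{-1}(F_i)\},\qquad\Psi_2\coloneqq\sum_i\min\{2\Lambda,G_{t+1}^{-1}(F_i)\}.
\]
Every term of $\Psi_1$ is at most $L$. Thus, whenever $\Psi_1\ge0$, none of its terms is truncated.

\begin{algorithm}[ht]
\caption{\textsc{NearMedian}}\label{algo:main}
{\bf Input:} Value oracles for monotone costs $c_1,\ldots,c_n$, and a failure probability $\delta$.\\
{\bf Output:} A complete allocation.
\begin{algorithmic}[1]
\STATE For each $i$, sample $c_i(X_i)$ and let $\kappa_i$ be the empirical $(1/2+2\varepsilon/3)$-quantile.
\STATE Initialize $U=[m]$ and $B_i=\emptyset$ for all $i$.
\WHILE{$|U|>n$}
\STATE Set $\Psi=\Psi_1$ if $|U|>\Lambda n$, and $\Psi=\Psi_2$ otherwise.
\STATE For every legal move, estimate by sampling the value of $\Psi$ after the move, to within $\gamma/(4m)$.
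\STATE Make the legal move with the largest estimate. \COMMENT{Report failure if there is none.}
\ENDWHILE
\STATE Give the chores in $U$ to distinct agents, and \textbf{return} the resulting allocation.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:phaseone}
If $t>\Lambda n$ and $\Psi_1\ge\gamma n$, then some legal move does not decrease $\Psi_1$.
\end{lemma}
\begin{proof}
Let $y_i=H^{-1}(F_i)$, and choose an agent $\ell$ with $y_\ell\ge\gamma$. Apply Bessel's inequality to the indicator of $\D_\ell$ and the standardized coordinates of the random bundle. This gives
\[
pq\sum_{e\in U}\big(\mu_p(\D_\ell^{e,0})-\mu_p(\D_\ell^{e,1})\big)^2\le F_\ell(1-F_\ell)\le\frac14.
\]
Since $pqt\ge\Lambda/2$, some chore $e$ satisfies
\[
\mu_p(\D_\ell^{e,0})-\mu_p(\D_\ell^{e,1})\le1/\sqrt{2\Lambda}\le\gamma\varphi(L)/Z.
\]
For this chore, let $y_i^0=H^{-1}(\mu_p(\D_i^{e,0}))$ and $y_i^1=H^{-1}(\mu_p(\D_i^{e,1}))$, with $H^{-1}(0)=-\infty$. We have $y_\ell^0\in[\gamma,L]$, and $H'\ge\varphi(L)/Z$ on $[0,L]$. Therefore $y_\ell^0-y_\ell^1\le\gamma$.

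Let $j$ minimize $y_j^0-y_j^1$, and let $\theta\in[0,\gamma]$ be the minimum. Since $y_j^1$ is finite, giving $e$ to $j$ is legal. After this move, $\Psi_1\ge\sum_iy_i^0-\theta$. It remains to show that $\sum_iy_i^0\ge\sum_iy_i+\theta$.

For $\tau\in[0,\theta]$, define $Y_i(\tau)$ by
\[
qH(Y_i(\tau))+pH(Y_i(\tau)-\tau)=F_i.
\]
Since $y_i^1\le y_i^0-\tau$, identity~\eqref{eq:split} shows that there is a unique solution and that it lies in $[y_i,y_i^0]$. Also $Y_i(0)=y_i$. Implicit differentiation gives
\[
v_i\coloneqq Y_i'(\tau)=\frac{R_i}{n-1+R_i},\qquad\text{where }R_i=\frac{h(Y_i(\tau)-\tau)}{h(Y_i(\tau))}.
\]
By~\eqref{eq:ratio} and $\sum_iY_i(\tau)\ge\gamma n\ge\tau n$, we have $\prod_iR_i\ge1$. A familiar application of the AM--GM inequality now gives $\sum_iv_i\ge1$. Otherwise, for every $i$,
\[
1-v_i>\sum_{k\ne i}v_k\ge(n-1)\Big(\prod_{k\ne i}v_k\Big)^{1/(n-1)}.
\]
Multiplying over $i$ and using $R_i=(n-1)v_i/(1-v_i)$ would yield $\prod_iR_i<1$.

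Integrating $\sum_iY_i'\ge1$ over $[0,\theta]$, we conclude that $\sum_iy_i^0\ge\sum_iY_i(\theta)\ge\sum_iy_i+\theta$.
\end{proof}

\begin{theorem}\label{thm:algo}
Fix $\varepsilon\in(0,1/2)$. For equal entitlements and monotone costs given by value oracles, Algorithm~\ref{algo:main} runs in time polynomial in $n$, $m$, and $\log(1/\delta)$. With probability at least $1-\delta$, it returns an allocation that is $(1/2+\varepsilon)$-quantile fair up to one chore.
\end{theorem}
\begin{proof}
\emph{Sampling.} By the Dvoretzky--Kiefer--Wolfowitz inequality, $O(\varepsilon^{-2}\log(n/\delta))$ samples per agent approximate the distribution functions of all $c_i(X_i)$ uniformly to within $\varepsilon/3$, with probability at least $1-\delta/2$. In this event,
\begin{equation}\label{eq:kappa}
\kappa_i\le Q_i(1/2+\varepsilon)\qquad\text{and}\qquad\Pr[c_i(X_i)\le\kappa_i]\ge1/2+\varepsilon/3.
\end{equation}

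Each term of $\Psi_1$ is Lipschitz in $F_i$, with constant $Zn^2/\varphi(L)$. The potential $\Psi_2$ is estimated only in states with $t+1\le\Lambda n$ and $F_i\in[q^t,1]$, and we project the estimates of $F_i$ onto this interval. There, by the last bound in Lemma~\ref{lem:analytic} and $q^n\ge1/4$, each term of $\Psi_2$ is Lipschitz with constant $n^{2\Lambda}4^\Lambda\Gamma(2\Lambda+1)$. At most $m^2n$ moves are examined. By Hoeffding's inequality, polynomially many fresh samples make all the estimates accurate with probability at least $1-\delta/2$. The functions $H^{-1}$ and $G_{t+1}^{-1}$ are needed only to inverse-polynomial precision, which numerical integration and bisection provide.

Assume from now on that \eqref{eq:kappa} holds and that all estimates are accurate. Each move is then within $\gamma/(2m)$ of the best legal move, so the errors add up to at most $\gamma/2<1/2$. If $m\le n$, the loop is skipped and the claim is immediate. Let $m>n$.

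\emph{First phase.} Suppose that $m>\Lambda n$. Initially $\Psi_1\ge2\gamma n$, by~\eqref{eq:kappa}. Lemma~\ref{lem:phaseone} shows inductively that $\Psi_1\ge\gamma n$ up to and including the state with $t=\Lambda n$. In that state, let $y_i=H^{-1}(F_i)$. The variable $\Bin(t,p)$ has mean $\Lambda$ and standard deviation $\sigma=\sqrt{\Lambda q}\ge\sigma_0$. Put $z_i=\Lambda+\sigma y_i$, and note that $z_i\le2\Lambda\le t$. If $z_i\ge0$, then \eqref{eq:binomial} and \eqref{eq:clt} give
\[
G_{t+1}(z_i)\le\Pr[\Bin(t,p)<z_i]\le H(y_i)=F_i.
\]
Thus the $i$th term of $\Psi_2$ is at least $z_i$. This is also true when $z_i<0$. Hence $\Psi_2\ge\sum_iz_i\ge t$ when the second phase starts.

If instead $m\le\Lambda n$, the second phase starts immediately, and Lemma~\ref{lem:half} gives $\Psi_2\ge m=t$.

\emph{Second phase.} Consider a state with $\min\{\Psi_2,t\}>n$. Every term of $\Psi_2$ is at least one, by~\eqref{eq:nonempty}. Decrease the terms to numbers $a_i\ge1$ with sum $\min\{\Psi_2,t\}$, and apply Lemma~\ref{lem:step}. The move it provides is legal, since $\D_j'\ne\emptyset$. Moreover, $a_i'\le a_i\le2\Lambda$, so the new value of $\Psi_2$ is at least $\min\{\Psi_2,t\}-1$.

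It follows that the deficit $t-\min\{\Psi_2,t\}$, which starts at zero, grows only through estimation errors. It therefore stays below $1/2$. In particular, $\min\{\Psi_2,t\}>n$ whenever $t\ge n+1$, so a legal move exists until the loop ends.

At that point $c_i(B_i)\le\kappa_i\le Q_i(1/2+\varepsilon)$ for all $i$, and the last step adds at most one chore to each bundle.
\end{proof}

\section{Tightness and Comparison of Notions}\label{sec:limits}

Both parameters of Theorem~\ref{thm:median} are optimal already within the class studied in~\cite{BNV}. Part (ii) below records the infeasibility of exact quantile shares for chores, which is known from~\cite{BFHN}.

\begin{theorem}\label{thm:tight}
Let $n\ge2$. In each of the following cases, there is an instance with equal entitlements and identical binary supermodular costs that has no allocation that is $\alpha$-quantile fair up to $k$ chores:
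\begin{enumerate}
\item[(i)] $\alpha<1/2$ and $k\ge0$ is any integer;
\item[(ii)] $\alpha\le1-1/n$ and $k=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), take $c(S)=\max\{0,|S|-r\}$ and $m=n(r+k)+1$. As $r\to\infty$, the central limit theorem gives $\Pr[\Bin(m,1/n)\le r]\to1/2$. Hence $Q_i(\alpha)=0$ for large $r$. In any complete allocation, some agent receives at least $r+k+1$ chores. Her cost remains positive after removing any $k$ of them.

For (ii), take a single chore of cost one. Then $Q_i(\alpha)=0$ for every agent, but someone must receive the chore.
\end{proof}

The minimax share of agent $i$ is the minimum of $\max_jc_i(S_j)$ over all partitions $(S_1,\ldots,S_n)$ of $[m]$. Copies of the standard rows-versus-columns example show that it cannot replace the median in Theorem~\ref{thm:median}.

\begin{proposition}\label{prop:mms}
For every $m$ divisible by four, there are two supermodular costs with marginals in $\{0,1,2\}$ such that both minimax shares are zero, but every partial allocation with zero costs leaves at least $m/4$ chores unassigned.
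\end{proposition}
\begin{proof}
Arrange the chores in $m/4$ disjoint $2\times2$ grids. Let $c_1(S)$ count the pairs in $S$ that lie in the same grid and in different rows. Define $c_2$ in the same way using columns. Each cost counts the induced edges of a graph of degree two, so it is supermodular with marginals in $\{0,1,2\}$. Partitioning by rows for agent 1, and by columns for agent 2, shows that both minimax shares are zero. Within each grid, zero-cost bundles of the two agents lie in one row and one column, respectively. Together they miss at least one chore of the grid.
\end{proof}

\noindent\textbf{Remark.}
Envy-freeness does not imply the median guarantee. Divide the chores into $n$ groups of size $r$, and let every agent's cost count the pairs in her bundle that lie in a common group. Giving one group to each agent is envy-free, and each bundle costs $\binom{r-1}{2}$ after one removal. With equal entitlements, the random bundle has expected cost $\binom r2/n$. By Markov's inequality, the median share is at most $2\binom r2/n$, which is smaller by a factor of about $n/2$ for large $r$.

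\appendix
\section{Missing Proof from Section~\ref{sec:cover}}\label{app:analytic}

\begin{proof}[Proof of Lemma~\ref{lem:analytic}]
Throughout, $a\in(0,t)$ and $b=t-a$. We first derive an integral formula for $g_t$, and then obtain the stated properties from it.

\medskip\noindent\emph{The derivative.}
For $0<\epsilon<b/2$, let $(V_1,V_2,V_3)$ have the Dirichlet distribution with parameters $(a,\epsilon,b-\epsilon)$. Then $V_1\sim\mathrm{Beta}(a,b)$ and $1-V_3\sim\mathrm{Beta}(a+\epsilon,b-\epsilon)$. Since $V_1\le1-V_3$,
\begin{align*}
G_t(a+\epsilon)-G_t(a)&=\Pr[V_1\le p,\ V_3<q]\\
&=\frac{\Gamma(t)}{\Gamma(a)\Gamma(\epsilon)\Gamma(b-\epsilon)}\int_0^p\!\!\int_0^qu^{a-1}v^{b-\epsilon-1}(1-u-v)^{\epsilon-1}\,dv\,du.
\end{align*}
Divide by $\epsilon$ and let $\epsilon\downarrow0$. We have $\epsilon\Gamma(\epsilon)\to1$. The integrand is dominated by $u^{a-1}v^{b/2-1}/(1-u-v)$, which is integrable on the rectangle, including near the corner $(p,q)$. After substituting $u=pe^{-\xi}$ and $v=qe^{-\eta}$, we find that the right derivative of $G_t$ is
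\begin{equation}\label{eq:density}
g_t(a)=\frac{p^aq^b}{\Bf(a,b)}\,J(a),\qquad J(a)\coloneqq\int_0^\infty\!\!\int_0^\infty e^{-a\xi-b\eta}K(\xi,\eta)\,d\xi\,d\eta,
\end{equation}
where
\[
K(\xi,\eta)\coloneqq\frac1{1-pe^{-\xi}-qe^{-\eta}}.
\]
The function $g_t$ is positive and smooth on $(0,t)$. A continuous function with a continuous right derivative is continuously differentiable, so $G_t'=g_t$.

\medskip\noindent\emph{Log-concavity.}
Let $(\xi,\eta)$ have density $e^{-a\xi-b\eta}K(\xi,\eta)/J(a)$. Differentiating~\eqref{eq:density} twice, with $b=t-a$, gives
\begin{equation}\label{eq:second}
(\log g_t)''(a)=\Var(\xi-\eta)-\sum_{k\ge0}\frac1{(a+k)^2}-\sum_{k\ge0}\frac1{(b+k)^2}.
\end{equation}
We have $\partial_\xi\partial_\eta\log K=pq\,e^{-\xi-\eta}K^2>0$. Thus the conditional law of $\eta$ given $\xi$ increases with $\xi$ in the likelihood-ratio order. In particular, $\E[\eta\mid\xi]$ is nondecreasing in $\xi$, and so $\mathrm{Cov}(\xi,\eta)\ge0$.

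Next, the expansion
\[
K(\xi,\eta)=\sum_{k,l\ge0}\binom{k+l}{k}p^kq^le^{-k\xi-l\eta}
\]
shows that $\xi$ is a mixture of exponential variables with means $1/(a+k)$. Let $M\le1/a$ be the random mean in this mixture. Then
\[
\Var(\xi)=2\,\E[M^2]-(\E M)^2\le\frac2a\,\E M-(\E M)^2\le\frac1{a^2}.
\]
In the same way, $\Var(\eta)\le1/b^2$. Hence $\Var(\xi-\eta)\le1/a^2+1/b^2$, and the right side of~\eqref{eq:second} is negative.

\medskip\noindent\emph{The lower bounds.}
Let $a\ge1$. Since $1-e^{-z}\le z$,
\[
K(\xi,\eta)\ge\frac1{p\xi+q\eta}=\int_0^\infty e^{-w(p\xi+q\eta)}\,dw.
\]
With $\rho=qa/(pb)$, this gives
\[
J(a)\ge\int_0^\infty\frac{dw}{(a+pw)(b+qw)}=\frac1{pb}\cdot\frac{\ln\rho}{\rho-1}=\frac1{pb}\Big(\int_0^1\rho^u\,du\Big)^{-1},
\]
where $\ln\rho/(\rho-1)$ is read as $1$ when $\rho=1$. Substituting into~\eqref{eq:density} and using~\eqref{eq:increment}, we obtain
\[
g_t(a)\int_0^1\rho^u\,du\ge\frac{p^{a-1}q^b}{b\,\Bf(a,b)}=G_t(a)-G_t(a-1).
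\]
Finally, $K\ge1$ implies $J(a)\ge1/(ab)$. Also $\Gamma(b+1)\le\Gamma(t)$, since $1<b+1\le t$ and $t\ge2$. Therefore
\[
g_t(a)\ge\frac{p^aq^b\,\Gamma(t)}{\Gamma(a+1)\Gamma(b+1)}\ge\frac{p^aq^t}{\Gamma(a+1)}.\qedhere
\]
\end{proof}

\end{document}
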